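\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{corollary*}{Corollary}

\DeclareMathOperator{\Prb}{\mathbf{P}}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\Ind}{\mathbf{I}}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The threshold of random regular signed SAT]{The asymptotic satisfiability threshold of random regular signed $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In regular signed $k$-SAT, the variables range over an ordered set of $v$ truth values (over $[0,1]$ if $v=\infty$), and the literals are inequalities. Laus and Theis showed that, for every~$v$, random formulas are unsatisfiable beyond a clause density of order $k2^k$.

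We give an explicit upper bound on the threshold for all $k\ge2$ and $2\le v\le\infty$. For all sufficiently large~$k$, uniformly in~$v$, we prove that it is tight up to a relative error $O((5/6)^k)$. In particular, the threshold for $v=\infty$ is $2^k(\ln k+\ln\ln k+o(1))$ as $k\to\infty$. For $k=3$, the upper bound valid for all~$v$ drops from $36.1$ to $11.65$. We also prove that the threshold exists for all $k\ge 2$ and all~$v$, and that it equals $2-2/v$ for $k=2$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $V=\{0,\frac1{v-1},\frac2{v-1},\dots,1\}$ for an integer $v\ge2$, or let $V=[0,1]$ and $v=\infty$. An instance of \textit{regular signed $k$-SAT} (\textit{$k$-rSAT}) has $n$ variables with values in~$V$, and $m$ clauses. A clause is a disjunction of $k$ \textit{literals} ``$\xx\le a$'' or ``$\xx\ge a$'' with $a\in V$. The instance is satisfiable if some point of $V^n$ makes all clauses true. The problem comes from many-valued logic, and $v=2$ is classical $k$-SAT.

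We study the random formula $F_k(n,m,v)$. Its clauses are independent, and each is uniform among the clauses on $k$ distinct variables that avoid the trivial literals $\xx\le1$ and $\xx\ge0$. Writing a.a.s.\ (a.a.n.) for ``with probability tending to $1$ (to $0$) as $n\to\infty$'', put
\begin{align*}
c_k^-(v)&:=\sup\{c\mid F_k(n,\lfloor cn\rfloor,v)\text{ is a.a.s.\ satisfiable}\},\\
c_k^+(v)&:=\inf\{c\mid F_k(n,\lfloor cn\rfloor,v)\text{ is a.a.n.\ satisfiable}\}.
\end{align*}
Experiments for $k=3$ by Many\`a, B\'ejar and their coauthors \cite{MBE,BM,BMCFG} suggested that
\begin{enumerate}[(i)]
\item there is a threshold $c_k(v)=c_k^-(v)=c_k^+(v)$;
\item it is monotone in $v$;
\item it grows like $\ln v$.
\end{enumerate}
A first moment bound of order $\ln v$ appears in \cite{BMCFG}. Laus and Theis~\cite{LT} proved that $c_k^\pm(v)$ are monotone and that $c_2(\infty)=2$. They refuted~(iii) by showing that, for every~$v$, the formula is a.a.n.\ satisfiable if $c>1$ and
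\begin{equation}\label{eq:LT}
kc\,(1-2^{-k})^{c-1}<1.
\end{equation}
This gives $c_3^+(v)\le36.1$, and $c_k^+(v)\le(1+o(1))\,k2^k\ln2$ as $k\to\infty$. We know of no later improvement. Monotonicity and the Boolean case~\cite{AP} give a lower bound of about $2^k\ln2$, which leaves a gap of a factor~$k$.

The Boolean case itself is now settled. Ding, Sly and Sun~\cite{DSS} determined $c_k(2)$ for large~$k$. Carenini~\cite{Car} proved its existence for all~$k$, and OpenAI gave a second proof \cite{OAI1,Gam}. Panchenko~\cite{Pan} characterized it variationally, and Achlioptas and Vorobyev~\cite{AV} determined it for every $k\ge3$. Our results are therefore of interest for $v\ge3$.

\subsection*{Our contributions}
We replace \eqref{eq:LT} by a bound that is asymptotically tight, prove~(i), and find the range of $v$ in which (iii) holds for large~$k$. For $\mu>0$ let
\[
\zeta_v(\mu):=v-(v-1)e^{-\mu/(v-1)}\quad(v<\infty),\qquad \zeta_\infty(\mu):=1+\mu,
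\]
so that $\zeta_v(\mu)\le\zeta_\infty(\mu)<e^\mu$. Define
\begin{equation}\label{eq:chat}
R_v(\mu):=\frac{(k-1)^{k-1}}{k^k}\cdot\frac{\mu^k}{(\mu-\ln\zeta_v(\mu))^{k-1}},
\qquad
\hat c_k(v):=2^k\inf_{\mu>0}R_v(\mu).
\end{equation}

\begin{theorem}\label{thm:ub}
For all $k\ge2$ and $2\le v\le\infty$, we have $c_k^+(v)\le\hat c_k(v)$.
\end{theorem}

For $k=3$ we have $8R_v(1.8)\le8R_\infty(1.8)=11.646\ldots$, which gives the following.

\begin{corollary*}
For every $v$, the formula $F_3(n,\lfloor cn\rfloor,v)$ is a.a.n.\ satisfiable if $c\ge11.65$.\qed
\end{corollary*}

Next, the threshold exists.

\begin{theorem}\label{thm:exist}
Let $2\le v\le\infty$.
\begin{enumerate}[(a)]
\item We have $c_2^-(v)=c_2^+(v)=\hat c_2(v)=2-2/v$.
\item For every $k\ge3$, we have $c_k^-(v)=c_k^+(v)$.
\end{enumerate}
\end{theorem}

Part~(a) was known for $v=2$ \cite{CR} and for $v=\infty$ \cite{LT}. It disproves the conjecture $c_2(2^\lambda+1)=2-2^{-\lambda}$ of~\cite{LT}; for instance, $c_2(3)=4/3$. Our main result is that Theorem~\ref{thm:ub} is tight up to an exponentially small relative error.

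\begin{theorem}\label{thm:main}
There is an absolute constant $k_0$ such that, for all $k\ge k_0$ and all $2\le v\le\infty$,
\[
\hat c_k(v)-(5/3)^k\;\le\;c_k(v)\;\le\;\hat c_k(v).
\]
\end{theorem}

\begin{corollary}\label{cor:asy}
As $k\to\infty$, we have $c_k(v)=2^k\bigl(\ln\zeta_v(k\ln k)+o(1)\bigr)$ uniformly in $2\le v\le\infty$. In particular,
\[
2^{-k}c_k(v)=
\begin{cases}
\ln v+o(1)&\text{if }v=o(k\ln k),\\
\ln k+\ln\ln k+o(1)&\text{if }v/(k\ln k)\to\infty\text{ or }v=\infty.
\end{cases}
\]
\end{corollary}

So, for large~$k$, the growth is logarithmic until $v$ reaches the order $k\ln k$, and there it stops.

Theorem~\ref{thm:ub} follows from an interpolation between $k$-clauses and unit clauses, in the tradition of \cite{FL,PT,AM}. As in Bayati, Gamarnik and Tetali~\cite{BGT}, we interpolate the probability of satisfiability itself.

The main difficulty is the lower bound. When $v$ is large, each coordinate of a solution can typically move within a short interval, so one should count clusters of solutions. We use an alternating sum over cubes of solutions, which is a weighted Euler characteristic. Kroc, Sabharwal and Selman~\cite{KSS} proposed alternating sums of this kind as estimates of the number of clusters. We do not need ours to count anything: it vanishes on unsatisfiable formulas, and that suffices for the second moment method. Our weights reduce the second moment to one power series with nonnegative coefficients.

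This shows that the formula is satisfiable with probability at least $e^{-\eps n}$, where $\eps$ is exponentially small in~$k$. We pass to an a.a.s.\ statement by an exponential moment bound for the time at which satisfiability is lost, which also gives Theorem~\ref{thm:exist}(b). Here we adapt three ideas from the Boolean case: Carenini's replacement of short clauses by full ones, the capped hitting time of~\cite{OAI1}, and the splitting of the clauses at a variable by sign from~\cite{OAI2} (see also \cite{Pan} and \cite[\S1.7]{AV}).

\subsection*{Organization of the paper}
Section~\ref{sec:basics} sets up a Poisson model and a comparison lemma. Theorem~\ref{thm:ub} is proved in Section~\ref{sec:ub}, and Theorem~\ref{thm:exist} in Sections \ref{sec:two} and~\ref{sec:exist}. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:asy}. We end with open problems.

\section{Basics about random $k$-\textnormal{r}SAT}\label{sec:basics}

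A \textit{random literal} is obtained by choosing a variable $\xx$ and a value $a\in V\setminus\{1\}$ uniformly, and taking ``$\xx\le a$'' or ``$\xx\ge1-a$'' with probability $1/2$ each. A \textit{random clause} consists of $k$ independent random literals. Let $P_n(r)$ be the probability that a formula consisting of $\mathrm{Po}(2^krn)$ independent random clauses is satisfiable.

Among $O(n)$ random clauses, none repeats a variable with probability bounded away from~$0$. Since Poisson variables are concentrated and satisfiability is monotone in the set of clauses, it follows that
\begin{equation}\label{eq:transfer}
P_n(r)\to1\ \Longrightarrow\ c_k^-(v)\ge2^kr,
\qquad
P_n(r)\to0\ \Longrightarrow\ c_k^+(v)\le2^kr.
\end{equation}

\subsection*{Monotonicity}
Rounding $a$ down to a multiple of $1/(v-1)$ strengthens a literal, and it turns the model on $[0,1]$ into the model with $v$ values. Hence, as in~\cite{LT},
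\begin{equation}\label{eq:mono}
c_k^-(v)\le c_k^-(\infty).
\end{equation}

\subsection*{Comparison}
A literal or a clause \textit{kills} a nonempty set $S\subseteq V^n$ if it is false at every point of~$S$. Put
\[
U(S):=\frac1n\sum_{j=1}^n\Bigl(1-\sup_{x\in S}x_j+\inf_{x\in S}x_j\Bigr)\in[0,1].
\]
For uniform $a$, the literal $\xx_j\le a$ kills $S$ with probability $\inf_Sx_j$, and $\xx_j\ge1-a$ does so with probability $1-\sup_Sx_j$. So a random literal kills $S$ with probability $U(S)/2$. A clause kills $S$ exactly when all its literals do, so a random clause kills $S$ with probability $2^{-k}U(S)^k$.

\begin{lemma}\label{lem:comp}
Let $\emptyset\ne S_0\subseteq V^n$ be closed, and let $\Lambda_0,\Lambda_1$ be finite measures on clauses of any lengths. Let $p_i$ be the probability that some point of $S_0$ satisfies all clauses of a Poisson process with intensity~$\Lambda_i$. Let $\kappa_i(S)$ be the $\Lambda_i$-measure of the clauses that kill~$S$. If $\kappa_0(S)\le\kappa_1(S)+\eta$ for all nonempty $S\subseteq S_0$, then $p_1\le e^\eta p_0$.
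\end{lemma}
\begin{proof}
For $\theta\in[0,1]$, let $S$ be the set of solutions in $S_0$ for the intensity $(1-\theta)\Lambda_0+\theta\Lambda_1$, and let $p_\theta:=\Prb[S\ne\emptyset]$. The derivative of a Poisson expectation is the expected effect of adding one point, integrated against the derivative of the intensity. Thus
\[
\frac{dp_\theta}{d\theta}=\Exp\bigl(\Ind[S\ne\emptyset]\,(\kappa_0(S)-\kappa_1(S))\bigr)\le\eta\,p_\theta.\qedhere
\]
\end{proof}

For $v=2$, the following consequence is due to~\cite{BGT}.

\begin{lemma}\label{lem:super}
We have $P_{n_1+n_2}(r)\ge P_{n_1}(r)P_{n_2}(r)$.
\end{lemma}
\begin{proof}
Split $n=n_1+n_2$ variables into two groups, and let $U_1,U_2$ be the analogues of $U$ for the groups. Let $\Lambda_0$ describe the formula on all variables, and $\Lambda_1$ the union of independent formulas on the groups. Since $nU=n_1U_1+n_2U_2$, convexity gives $\kappa_0=rnU^k\le rn_1U_1^k+rn_2U_2^k=\kappa_1$. Apply Lemma~\ref{lem:comp} with $\eta=0$.
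\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}\label{sec:ub}

We first solve the case of unit clauses.

\begin{lemma}\label{lem:unit}
A set of $\mathrm{Po}(2\mu)$ random literals on one variable has a common solution with probability $e^{-\mu}\zeta_v(\mu)$.
\end{lemma}
\begin{proof}
A given value satisfies all the literals with probability $e^{-\mu}$.

Let $v<\infty$. Two given consecutive values are both solutions with probability $e^{-\mu-\mu/(v-1)}$. The solutions form an interval, so the indicator that there is one equals the number of solutions minus the number of consecutive pairs of solutions. Take expectations.

For $v=\infty$, the least solution is either $0$ or the right hand side $b$ of a literal $\xx\ge b$. These right hand sides form a Poisson process of intensity $\mu$ on $(0,1]$. Hence the expected number of least solutions is $e^{-\mu}+\mu e^{-\mu}$.
\end{proof}

Apply Lemma~\ref{lem:comp} with $S_0=V^n$, where $\Lambda_0$ describes $\mathrm{Po}(2\mu n)$ random literals, viewed as unit clauses, and $\Lambda_1$ describes $\mathrm{Po}(2^krn)$ random clauses. Then $\kappa_0=\mu nU$ and $\kappa_1=rnU^k$, so we may take
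\[
\frac\eta n=\max_{u\ge0}(\mu u-ru^k)=\frac{k-1}k\,\mu\Bigl(\frac\mu{kr}\Bigr)^{1/(k-1)}.
\]
By Lemma~\ref{lem:unit}, $P_n(r)\le\exp\bigl(\eta-n(\mu-\ln\zeta_v(\mu))\bigr)$. The exponent is a negative multiple of $n$ exactly when $r>R_v(\mu)$. Now \eqref{eq:transfer} gives Theorem~\ref{thm:ub}.\qed

\section{Proof of Theorem~\ref{thm:exist}\textnormal{(a)}}\label{sec:two}

As $\mu\to0$, we have $\mu-\ln\zeta_v(\mu)=\mu^2/(2-2/v)+O(\mu^3)$. Hence $c_2^+(v)\le\hat c_2(v)\le2-2/v$.

For the lower bound we count bicycles, following \cite{CR,LT}. Two literals on the same variable are \textit{contradictory} if no value satisfies both. For two random literals on a given variable, this means opposite directions and $a+a'<1$, which has probability $p:=1/(4-4/v)$.

Let $F_0$ be a minimal unsatisfiable subformula of $F_2(n,\lfloor cn\rfloor,v)$, regarded as a connected loopless multigraph on its variables. Every literal of $F_0$ contradicts a literal in another clause of~$F_0$. Indeed, suppose that, say, $\xx\le a$ in the clause $C$ does not. Take a solution of $F_0-C$ and replace the value $x$ of $\xx$ by $\min(x,a)$. This solves~$F_0$.

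We can therefore walk along the clauses of $F_0$, always leaving a variable through a literal that contradicts the one through which we entered. The first repeated variable closes a cycle. A cycle is satisfiable, because each of its variables can serve one clause. So a further clause meets the cycle. Start a second walk from the cycle along this clause, and stop it when it reaches the cycle or one of its own earlier variables.

The cycle and the second walk together have some number $\ell$ of variables and $\ell+1$ clauses. At $\ell-1$ of the variables, a prescribed pair of literals is contradictory. There are at most $\ell^3$ shapes, so the expected number of such configurations is at most
\[
\sum_{\ell=2}^n\ell^3n^\ell\Bigl(\frac{2cn}{n(n-1)}\Bigr)^{\ell+1}p^{\ell-1}
=O\Bigl(\frac1n\sum_{\ell\ge2}\ell^3(2cp)^\ell\Bigr).
\]
This tends to $0$ if $c<1/(2p)=2-2/v$.\qed

\section{Proof of Theorem~\ref{thm:exist}\textnormal{(b)}}\label{sec:exist}

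Fix $k\ge3$, $v$, and a number $K>2^{-k}\hat c_k(v)$, and put $A:=3kK$. Let random clauses arrive as a Poisson process of rate $2^k$ in time. Let $\tilde T$ be the first time at which they are unsatisfiable, and let $T:=\min(\tilde T,Kn)$. Then $P_n(r)=\Prb[T>rn]$ for $r<K$.

\begin{lemma}\label{lem:conc}
If $n\ge k^3$, $\lambda\ge n^{-2}$ and $A\lambda^{1-1/k}\le1/4$, then
\[
\ln\Exp e^{\lambda(T-\Exp T)}\le\lambda K^2+24A^2n\lambda^{2-2/k}.
\]
\end{lemma}
\begin{proof}
Define $\tilde T_j\ge\tilde T$ and $T_j\ge T$ in the same way after deleting all clauses that contain~$\xx_j$. Put $W:=\Exp e^{\lambda T}$, $W_j:=\Exp e^{\lambda T_j}$, and
\[
\theta:=\lambda^{1/k}\ge k/n,\qquad h:=A/\theta,\qquad\eta:=A\theta^{k-1}=\lambda h\le1/4.
\]
Group the clauses by the variable of their first literal. Then $T$ is a bounded function of $n$ independent groups, and $T_j$ is a bounded function of all groups but the $j$th. In this situation, the modified logarithmic Sobolev inequality \cite[Theorem~6.6]{BLM} states that
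\begin{equation}\label{eq:lsi}
\lambda\frac{dW}{d\lambda}-W\ln W\le\sum_{j=1}^nE_j,
\qquad
E_j:=\Exp\bigl(e^{\lambda T_j}-e^{\lambda T}-\lambda(T_j-T)e^{\lambda T}\bigr).
\end{equation}
Note that $E_j=\lambda^2\Exp\int_T^{T_j}(T_j-s)e^{\lambda s}\,ds$.

Fix $j$ and $s<Kn$. Condition on the clauses without $\xx_j$ that have arrived by time~$s$, and suppose that their solution set $S\subseteq V^{n-1}$ is nonempty, i.e., $T_j>s$. Under this conditioning, let
\[
p_s:=\Prb[T\le s],\qquad\pi_s:=\Prb[\tilde T_j\le s+h],\qquad L_s:=\Exp(T_j-s).
\]
Set all three to $0$ if $T_j\le s$. We claim that
\begin{equation}\label{eq:claims}
\pi_sL_s\le h\qquad\text{and}\qquad p_s\le\min(1,\eta+\pi_s)^2.
\end{equation}
Divide the time after $s$ into intervals of length~$h$. Independently for each interval, with probability $\pi_s$, the clauses without $\xx_j$ arriving in it have no solution in~$S$. This gives the first inequality.

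For the second, we apply Lemma~\ref{lem:comp} to $S_0=S\times\{x_j=0\}$. Let $\Lambda_0$ describe the clauses with $\xx_j$ arriving in $[0,s]$, and $\Lambda_1$ those without $\xx_j$ arriving in $(s,s+h]$. For a nonempty subset of $S_0$ write $U=u+1/n$, where $1/n$ is the contribution of~$\xx_j$. Then $\kappa_1=hu^k$. Since $1/n\le\theta/k$,
\[
\kappa_0=s\bigl((u+\tfrac1n)^k-u^k\bigr)\le kK(u+\tfrac1n)^{k-1}\le A\max(u,\theta)^{k-1}\le\kappa_1+\eta.
\]
So the clauses with $\xx_j$ leave no solution in $S\times\{0\}$ with probability at most $1-e^{-\eta}(1-\pi_s)\le\eta+\pi_s$. The same holds for $S\times\{1\}$. The first of these events depends only on the clauses in which every literal on $\xx_j$ has the direction ``$\ge$'', and the second only on those in which every such literal has the direction ``$\le$''. The two events are thus independent, and $T\le s$ implies both. This proves~\eqref{eq:claims}.

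By Fubini's theorem, with all integrals over $s\in[0,Kn]$,
\[
\int e^{\lambda s}\Prb[T_j>s]\,ds\le\frac{W_j}\lambda,\qquad
\int e^{\lambda s}\Exp L_s\,ds\le\frac{W_j}{\lambda^2},\qquad
\int e^{\lambda s}\Exp\pi_s\,ds\le hW_j.
\]
For the last bound, note that the times $s<T_j$ with $\tilde T_j\le s+h$ have measure at most~$h$.

Under our conditioning, the event $T\le s$ is independent of~$T_j$. By \eqref{eq:claims}, we have $p_sL_s\le2\eta^2L_s+2h\pi_s$ and $p_s\le\eta+\pi_s$. Therefore
\begin{align*}
E_j&=\lambda^2\int e^{\lambda s}\Exp(p_sL_s)\,ds\le(2\eta^2+2\lambda^2h^2)W_j=4\eta^2W_j,\\
W_j-W&=\lambda\int e^{\lambda s}\Exp p_s\,ds\le(\eta+\lambda h)W_j\le W_j/2.
\end{align*}
Hence $E_j\le8\eta^2W$, and \eqref{eq:lsi} gives $\frac{d}{d\lambda}\bigl(\lambda^{-1}\ln W\bigr)\le8A^2n\lambda^{-2/k}$. At $\lambda=n^{-2}$, Hoeffding's lemma gives $\lambda^{-1}\ln W\le\Exp T+K^2/8$. Integrate from there, and use $1-2/k\ge1/3$.
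\end{proof}

The next proposition contains Theorem~\ref{thm:exist}(b).

\begin{proposition}\label{prop:boost}
We have $c_k^-(v)=c_k^+(v)$. Moreover, if $r<K$ and $P_n(r)\ge e^{-\eps n}$ for all large~$n$, then for every $\lambda>0$ with $A\lambda^{1-1/k}\le1/4$,
\begin{equation}\label{eq:boost}
2^{-k}c_k(v)\ge r-\eps/\lambda-24A^2\lambda^{1-2/k}.
\end{equation}
\end{proposition}
\begin{proof}
Let $r_-$ and $r_+$ be the lower and upper limits of $\Exp T/n$. Lemma~\ref{lem:conc} with $\lambda=n^{-3/4}$ gives $\Exp|T-\Exp T|=2\Exp(T-\Exp T)_+=O(n^{3/4})$. By Section~\ref{sec:ub}, it follows that $r_+<K$. Then \eqref{eq:transfer} gives
\[
2^kr_-\le c_k^-(v)\le c_k^+(v)\le2^kr_+.
\]
If $P_n(r)\ge e^{-\eps n}$, then $\ln\Exp e^{\lambda(T-\Exp T)}\ge\lambda(rn-\Exp T)-\eps n$. So Lemma~\ref{lem:conc} shows that $r_-$ is at least the right hand side of~\eqref{eq:boost}.

It remains to show that $r_-\ge r_+$. Let $0\le r<r_+$. Then $P_n(r)\ge1/2$ for infinitely many~$n$. By Lemma~\ref{lem:super} and Fekete's lemma, $n^{-1}\ln P_n(r)$ converges, and the limit must be~$0$. So the bound on $r_-$ applies with every $\eps>0$. Letting $\eps\to0$ and then $\lambda\to0$ yields $r_-\ge r$.
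\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

In this section $k$ is sufficiently large. The symbols $o(\cdot)$, $O(\cdot)$ and $\sim$ refer to $k\to\infty$, and they are uniform in $v$, $n$ and all other parameters. Until the last subsection, $v$ is finite and $d:=v-1$.

\subsection*{The parameters}
For $\mu\in[k/2,\,2k\ln k]$ put
\[
\alpha:=\mu/d,\qquad y:=e^{-\alpha},\qquad\zeta:=\zeta_v(\mu)=v-dy,\qquad t:=y/\zeta.
\]
Then
\begin{equation}\label{eq:elem}
\frac\mu{1+\alpha}\le d(1-y)\le v(1-y)\le\zeta\le\min(v,1+\mu),
\qquad
\mu t\le\frac\alpha{e^\alpha-1}\le1.
\end{equation}
We distinguish two cases, whose properties follow from~\eqref{eq:elem}.
\begin{itemize}
\item \textit{Case A:} $\alpha\le\sqrt{\ln k}$. Here $\ln\zeta\sim\ln k$.
\item \textit{Case B:} $\alpha>\sqrt{\ln k}$. Here $y=o(1)$, $\mu t=o(1)$ and $\zeta\sim v$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:both}
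\zeta\ge2-o(1),\qquad\mu t=o(\ln\zeta),\qquad(1+\mu t)/\zeta=1/v+o(1).
\end{equation}

\begin{lemma}\label{lem:param}
There is a $\mu\in[k/2,\,2k\ln k]$ for which
\begin{equation}\label{eq:stat}
\beta:=\mu(1-t)/k\quad\text{equals}\quad\ln\zeta-\mu t.
\end{equation}
For this $\mu$, the number $r:=\beta(1-t)^{-k}$ equals $R_v(\mu)$. Moreover, $kt=o(1)$, $r\sim\beta\sim\mu/k\sim\ln\zeta$, and $r=\ln\zeta+o(1)$.
\end{lemma}
\begin{proof}
At $\mu=k/2$ we have $\beta\le1/2<\ln\zeta-\mu t$, by~\eqref{eq:both}. At $\mu=2k\ln k$ we have $\beta\ge2\ln k-1/k>\ln\zeta$. So $\mu$ exists by continuity. By \eqref{eq:stat}, $\mu-\ln\zeta=\mu(1-t)(k-1)/k$, which gives $R_v(\mu)=r$. By \eqref{eq:both}, $\beta\sim\ln\zeta$ and $kt\le\mu t/\beta=o(1)$. Finally, $r=\beta+(1+o(1))\beta kt=\beta+(1+o(1))\mu t=\ln\zeta+o(1)$.
\end{proof}

Fix these values of $\mu$, $\beta$ and $r$, and note that $2^{-k}\hat c_k(v)\le r<k$. The core of the proof is the following estimate.

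\begin{proposition}\label{prop:second}
For all sufficiently large $n$, we have $P_n(r)\ge\exp(-k\,0.69^k\,n)$.
\end{proposition}

\subsection*{A signed count}
A \textit{vertex} is a one-element subset of $V$, and an \textit{edge} is a pair of consecutive values. A \textit{cell} is a product $\sigma=\sigma_1\times\dots\times\sigma_n$ of vertices and edges, and $\dim\sigma$ is the number of edges among its factors. Put
\begin{gather*}
\ell(\sigma):=\frac{\dim\sigma}{dn},\qquad\omega(\sigma):=\frac{(-y)^{\dim\sigma}}{\zeta^n},\\
q(\sigma,\tau):=\frac1n\sum_{j=1}^n\bigl(\min(\max\sigma_j,\max\tau_j)-\max(\min\sigma_j,\min\tau_j)\bigr).
\end{gather*}
Then $\sum_\sigma\omega(\sigma)=1$, $q(\sigma,\sigma)=\ell(\sigma)$, and $-1\le q(\sigma,\tau)\le\min(\ell(\sigma),\ell(\tau))$.

A literal \textit{fails} on $\sigma$ if it is false at some point of~$\sigma$. Considering the two directions separately, we see that a random literal fails on both $\sigma$ and $\tau$ with probability $(1+q(\sigma,\tau))/2$. A clause \textit{blocks} $\sigma$ if all its literals fail on~$\sigma$. If no clause of a formula blocks $\sigma$, then every point of $\sigma$ is a solution.

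Take $\mathrm{Po}(2^krn)$ random clauses, and let
\[
I_\sigma:=e^{rn(1+\ell(\sigma))^k}\,\Ind[\text{no clause blocks }\sigma].
\]
Then $\Exp I_\sigma=1$ and $\Exp I_\sigma I_\tau=e^{rn(1+q(\sigma,\tau))^k}$. With $\gamma:=1.2$, define
\[
\cK:=\{\sigma\mid\ell(\sigma)\le\gamma/k\},\qquad Z:=\sum_{\sigma\in\cK}\omega(\sigma)I_\sigma.
\]
Since $Z=0$ on unsatisfiable formulas, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
P_n(r)\ge(\Exp Z)^2/\Exp Z^2.
\end{equation}
Expanding the exponential, we have $\Exp Z^2=\sum_{M\ge0}B_M^\cK$, where
\[
B_M^\cK:=\frac{(rn)^M}{M!}\sum_{\sigma,\tau\in\cK}\omega(\sigma)\omega(\tau)\bigl(1+q(\sigma,\tau)\bigr)^{kM}.
\]
Let $B_M$ be the same expression with the sum over all pairs of cells, so that $B_0=1$. In Case~A, $\ell(\sigma)\le1/d=\alpha/\mu=o(1/k)$. There $\cK$ contains all cells, $\Exp Z=1$, and $B_M^\cK=B_M$.

\subsection*{The sums over all cells}
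For $n=1$, define
\[
\xi(\nu):=\sum_{\sigma,\tau}(-y)^{\dim\sigma+\dim\tau}e^{\nu q(\sigma,\tau)},
\qquad
\phi(\nu):=\frac{e^\nu\xi(\nu)}{\zeta^2}=\sum_{i\ge0}a_i\frac{\nu^i}{i!}.
\]

\begin{lemma}\label{lem:phi}
We have $a_0=1$, $a_1\le2/3$, and $a_i\ge0$ for all~$i$. With $z:=e^{-\nu/d}$ and $H:=\sum_{i=1}^d(v-i)z^i$,
\begin{equation}\label{eq:xi}
\xi(\nu)=\zeta+dy\,(1-y/z)+2H(1-y/z)^2.
\end{equation}
\end{lemma}
\begin{proof}
For $i$ independent random literals on one variable,
\[
a_i=\sum_{\sigma,\tau}\omega(\sigma)\omega(\tau)(1+q(\sigma,\tau))^i
=2^i\Exp\Bigl(\sum_\sigma\omega(\sigma)\Ind[\text{all $i$ literals fail on }\sigma]\Bigr)^2\ge0.
\]
A single literal fails on $j$ vertices and $j$ edges, where $j$ is uniform in $\{1,\dots,d\}$. Since $\zeta\ge v(1-y)$,
\[
a_1=\frac2d\sum_{j=1}^d\frac{j^2(1-y)^2}{\zeta^2}\le\frac{2d+1}{3(d+1)}\le\frac23.
\]
The sum of $e^{\nu q}$ is $v+2H$ over ordered pairs of vertices, $4H/z$ over ordered pairs consisting of a vertex and an edge, and $d/z+2(H-dz)/z^2$ over ordered pairs of edges. Adding these with weights $1,-y,y^2$ gives $v-dy^2/z+2H(1-y/z)^2$, which is~\eqref{eq:xi}.
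\end{proof}

For general $n$, we have $\sum_{\sigma,\tau}\omega(\sigma)\omega(\tau)e^{\nu n(1+q(\sigma,\tau))}=\phi(\nu)^n$. So $B_M$ is $\frac{(rn)^M}{M!}\cdot\frac{(kM)!}{n^{kM}}$ times the coefficient of $\nu^{kM}$ in $\phi^n$. By Lemma~\ref{lem:phi}, this coefficient lies between $0$ and $\phi(\nu)^n\nu^{-kM}$, for every $\nu>0$. Stirling's bounds now give, for $M\ge1$,
\begin{equation}\label{eq:BM}
0\le B_M\le e\sqrt{kM}\,e^{n\Psi(M/n,\nu)},
\qquad
\Psi(b,\nu):=b\ln\frac{er}b+kb\ln\frac{kb}{e\nu}+\ln\phi(\nu).
\end{equation}
From now on, $D(w):=1-w+w\ln w$.

\begin{lemma}\label{lem:Psi}
\begin{enumerate}[(a)]
\item If $0<w\le3/2$, then $\Psi(w\beta,\nu)\le r\,0.69^k$ for some $\nu>0$.
\item In Case A, if $w>3/2$, then $\Psi(w\beta,w\mu)\le-w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G:=2H(1-y/z)^2/\zeta$. Since $1-y/z\le(\mu-\nu)/d$, equation \eqref{eq:xi} gives
\begin{equation}\label{eq:xiG}
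\xi(\nu)/\zeta\le1+(\mu-\nu)t+G.
\end{equation}
We have $H\le dz/(1-z)\le d^2/\nu$ and $\zeta\ge d(1-y)$. If $\nu\le\mu$, then also $0\le1-y/z\le1-y$. Hence
\begin{equation}\label{eq:G}
G\le\frac{2(z-y)^2}{z(1-z)(1-y)}\quad\text{for all }\nu>0,
\qquad
G\le\frac{2\zeta}\nu\quad\text{for }0<\nu\le\mu.
\end{equation}
Let $X,X'$ be independent and uniform in $V$, so that $\Exp|X-X'|=(v+1)/(3v)\ge1/3$. For $0<\nu\le\mu$, we obtain from \eqref{eq:xiG}, \eqref{eq:both} and $\zeta\ge v(1-y)$ that
\begin{equation}\label{eq:far}
\frac{\xi(\nu)}{\zeta^2}\le\frac{v+2H}{v^2}+o(1)=\Exp e^{-\nu|X-X'|}+o(1)\le1-\frac{1-e^{-\nu}}3+o(1).
\end{equation}
We treat five ranges of~$w$.

\smallskip
\textit{Range 1: $w\mu\le0.004$.} Put $b:=w\beta$ and $\nu:=kb/0.69$. Since $kb\le w\mu$, we have $\nu\le0.006$. By \eqref{eq:far}, $\phi(1)\le3$. Lemma~\ref{lem:phi} then gives $\phi(\nu)\le1+\frac23\nu+3\nu^2\le e^{0.69\nu}$. Therefore
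\[
\Psi(b,\nu)\le b\ln\frac{e\,r\,0.69^k}{b}\le r\,0.69^k.
\]

In the other ranges we take $\nu:=w\mu$ and write $\Psi:=\Psi(w\beta,w\mu)$. Substituting $r=\beta(1-t)^{-k}$ and \eqref{eq:stat}, we find
\begin{equation}\label{eq:Psiw}
\Psi=\beta w\ln\frac ew+w\mu t+\ln\frac{\xi(\nu)}{\zeta^2}
=-\beta D(w)+(w-1)\mu t+\ln\frac{\xi(\nu)}\zeta.
\end{equation}
Together with \eqref{eq:xiG} and $\mu t\le1$, this gives the two bounds
\begin{equation}\label{eq:two}
\Psi\le-\beta D(w)+G,\qquad\Psi\le-\beta D(w)+(w-1)_++\ln(1+G).
\end{equation}

\textit{Range 2: $0.004\le w\mu\le\sqrt k$.} Here $w\le2/\sqrt k$ and $\beta\le2\ln k$, so $\beta w\ln(e/w)+w\mu t=o(1)$. By \eqref{eq:far}, $\ln(\xi/\zeta^2)$ is at most a negative absolute constant. So $\Psi\le0$ by~\eqref{eq:Psiw}.

\smallskip
\textit{Range 3: $w\mu\ge\sqrt k$ and $w\le1/10$.} Since $\zeta\le1+2k\ln k$, \eqref{eq:G} gives $G\le2\zeta/\sqrt k=o(\zeta^{0.6})$. As $\zeta\ge2-o(1)$, it follows that $\ln(1+G)\le0.6\ln\zeta$. Also $D(w)\ge D(1/10)>0.66$ and $\beta\sim\ln\zeta$. So $\Psi\le0$ by the second bound in~\eqref{eq:two}.

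\smallskip
\textit{Range 4: $1/10\le w\le3/2$.} We have $|z-y|\le|w-1|\,\alpha\max(y,z)$. Each of $y$, $z$ and $\max(y,z)^2/z$ is at most $e^{-\alpha/10}$. Thus \eqref{eq:G} gives
\[
G\le(w-1)^2\frac{\alpha^2}{2\sinh^2(\alpha/20)}.
\]
The fraction is at most $200$, and in Case~B it is $o(1)$. Since $\beta\sim\ln k$ in Case~A and $\beta\ge\ln2-o(1)$ always, the fraction is at most $\beta/3$. On the other hand, $D(w)\ge(w-1)^2/3$, because $D(1)=D'(1)=0$ and $D''\ge2/3$ in this range. So $\Psi\le0$ by the first bound in~\eqref{eq:two}. This completes~(a).

\smallskip
\textit{Range 5: $w>3/2$, in Case A.} Now $z\le y$, so \eqref{eq:G} and \eqref{eq:elem} give $G\le2w^2(1+\alpha)^2e^{w\alpha}$. Hence $w-1+\ln(1+G)=O(w\sqrt{\ln k})$. The function $D(w)/w$ increases for $w\ge1$, so $D(w)\ge0.07w$. Since $\beta\sim\ln k$, the second bound in \eqref{eq:two} gives $\Psi\le-w$.
\end{proof}

\subsection*{The restriction to $\cK$}
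In Case~B, cells of large dimension could dominate the second moment. This is why we restricted $Z$ to~$\cK$. Since $y$ is small in this case, we can afford to take absolute values.

\begin{lemma}\label{lem:trunc}
In Case B, the following hold, with $\delta:=0.05$ and an absolute constant $c_0>0$.
\begin{enumerate}[(a)]
\item $\Exp Z\to1$ as $n\to\infty$.
\item $\sum_{M\le(1+\delta)\beta n}|B_M^\cK-B_M|\le2$.
\item $|B_M^\cK|\le e^{-c_0M}$ for all $M>(1+\delta)\beta n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|\omega(\sigma)|=\zeta^{-n}e^{-\mu n\ell(\sigma)}$ and
\begin{equation}\label{eq:abs}
\zeta^{-n}\sum_\sigma e^{-\delta\mu n\ell(\sigma)}=\Bigl(\frac{v+dy^\delta}\zeta\Bigr)^n=e^{o(1)n}.
\end{equation}

\textit{(a).} By \eqref{eq:abs}, $|1-\Exp Z|\le\sum_{\sigma\notin\cK}|\omega(\sigma)|\le\exp\bigl(-(1-\delta)\gamma\mu n/k+o(1)n\bigr)$, and $\mu/k\ge1/2$.

\textit{(b).} Here $kM\le(1+\delta)\mu n$. Since $q(\sigma,\tau)\le\min(\ell(\sigma),\ell(\tau))$,
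\[
(1+q(\sigma,\tau))^{kM}\le\exp\bigl(2\delta\mu n\,\ell(\sigma)+(1-\delta)\mu n\,\ell(\tau)\bigr).
\]
Applying \eqref{eq:abs} to both $\sigma$ and $\tau$, we get
\[
\sum_{\sigma\notin\cK}\sum_\tau|\omega(\sigma)\omega(\tau)|\,(1+q(\sigma,\tau))^{kM}
\le\exp\bigl(-(1-3\delta)\gamma\mu n/k+o(1)n\bigr)\le e^{-rn},
\]
because $(1-3\delta)\gamma=1.02$ and $r\sim\mu/k$. By symmetry, $|B_M^\cK-B_M|\le2e^{-rn}(rn)^M/M!$. Sum over~$M$.

\textit{(c).} Write $M=w\beta n$ with $w>1+\delta$. Then $\mu n\le kM\le w\mu n$. For $\sigma,\tau\in\cK$, write $dn\,q(\sigma,\tau)=i-g$. Here $i$ counts the coordinates in which $\sigma$ and $\tau$ have the same edge. Each other coordinate has a \textit{gap} $d\cdot\operatorname{dist}(\sigma_j,\tau_j)\in\{0,1,2,\dots\}$, and $g$ is the sum of the gaps. Since $\alpha i\le\gamma\mu n/k$,
\[
(1+q(\sigma,\tau))^{kM}\le e^{w\alpha i-\alpha g}\le y^{\,g-(2-\delta)i}\exp\bigl((w-2+\delta)_+\,\gamma\mu n/k\bigr).
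\]
The sum of $y^{\dim\sigma+\dim\tau+g-(2-\delta)i}$ over all pairs of cells factorizes over the coordinates. In one coordinate, equal vertices contribute $v$ and equal edges contribute $dy^\delta$. Each of the fewer than $2v$ cells has at most four other partners with a given gap $g'\ge0$, and such a pair contributes at most $y^{\max(g',1)}$. So each factor is at most $v+dy^\delta+O(vy)\sim\zeta$. With Lemma~\ref{lem:param}, we obtain
\begin{align*}
\frac1n\ln|B_M^\cK|&\le w\beta\ln\frac{er}{w\beta}+(w-1.95)_+\frac{\gamma\mu}k-\ln\zeta+o(1)\\
&=-\beta\bigl(D(w)-\gamma(w-1.95)_++o(w)\bigr).
\end{align*}
For all $w$ we have $D(w)\ge\gamma w+1-e^\gamma>\gamma(w-1.95)$, because $e^{1.2}<3.34$. Hence $\bigl(D(w)-\gamma(w-1.95)_+\bigr)/w$ is positive on $[1+\delta,\infty)$. It is continuous and tends to infinity, so it is bounded below by a positive constant. This proves~(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
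Combine \eqref{eq:BM} with Lemma~\ref{lem:Psi} in Case~A, and with Lemmas \ref{lem:Psi}(a) and~\ref{lem:trunc} in Case~B. In both cases $\Exp Z\to1$ as $n\to\infty$, and $\Exp Z^2\le Cn^{3/2}\exp(r\,0.69^kn)$ with $C$ independent of~$n$. Since $r<k$, the claim follows from~\eqref{eq:CS}.
\end{proof}

\subsection*{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:ub}. For finite $v$, write $r(v)$ for the number $r$ of Lemma~\ref{lem:param}. By Proposition~\ref{prop:second}, we may apply Proposition~\ref{prop:boost} with $K=k$, $A=3k^2$, $\eps=k\,0.69^k$ and $\lambda=0.83^k$. Since $0.83<69/83<5/6$, for large $k$ we get
\begin{equation}\label{eq:final}
2^{-k}c_k(v)\ge r(v)-k(69/83)^k-216k^4\,0.83^{k-2}\ge r(v)-(5/6)^k.
\end{equation}
As $2^kr(v)\ge\hat c_k(v)$, this proves the theorem for finite $v$, with $k_0$ independent of~$v$.

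Now fix $k\ge k_0$ and put $r(\infty):=\liminf_{v\to\infty}r(v)$. By \eqref{eq:mono}, the bound \eqref{eq:final} also holds for $v=\infty$. Each $r(v)$ is a value of $R_v$ on the compact interval $[k/2,2k\ln k]$, where $R_v\to R_\infty$ uniformly. So $2^kr(\infty)\ge\hat c_k(\infty)$, and the theorem follows for $v=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asy}]
We have just seen that $r(v)-(5/6)^k\le2^{-k}c_k(v)\le r(v)$ for all $v\le\infty$. Let $v$ be finite. By Lemma~\ref{lem:param}, it suffices to show that $\zeta_v(\mu)\sim\zeta_v(k\ln k)$.

If $d<k/\ln k$, both sides are asymptotic to~$v$. Otherwise $\alpha\le2\ln^2k$, so \eqref{eq:elem} gives $\ln\zeta\sim\ln k$, and hence $\mu\sim k\ln k$. The claim follows because $\zeta_v(\mu)$ increases and $\zeta_v(\mu)/\mu$ decreases in~$\mu$. The error terms are uniform in $v$, so letting $v\to\infty$ gives the case $v=\infty$. The two special cases are read off from the definition of~$\zeta_v$.
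\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

The one-dimensional minimization \eqref{eq:chat} gives the threshold of random $k$-rSAT exactly for $k=2$, and up to a relative error $O((5/6)^k)$ for large~$k$, whatever the number of truth values. We have not computed $k_0$, and Theorem~\ref{thm:main} says nothing about small~$k$. The bound is not exact in general: $\hat c_3(2)\approx4.55$, whereas $c_3(2)=4.2667\ldots$ by~\cite{AV}.

The error term has two sources. The second moment loses a rate of about $(2/3)^k$, because two independent uniform points of $[0,1]$ have mean distance $1/3$. Proposition~\ref{prop:boost} then takes roughly the square root of this rate. This suggests a first question: is $\hat c_k(\infty)-c_k(\infty)$ equal to $(4/3)^k$ up to polynomial factors? A second question is whether the exact formula of~\cite{AV} has an analogue for $v\ge3$, with intervals of truth values in place of Boolean warnings.

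\end{document}
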